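# Linear Value Approximation Needs Nearly Exponentially Many Basis Functions to Route over Parallel Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study routing policies for $N$ parallel exponential servers that come from a linear approximation of the action value, as in semi-gradient SARSA. With convex, piecewise linear holding costs, no finite approximation ratio can be guaranteed unless the basis is very rich. A basis chosen without knowing the service rates needs $2^{\Omega(N/\log N)}$ functions, whatever their form. A basis tailored to the rates needs functions that depend on $\Omega(N)$ queues at once, and this is optimal up to a constant factor. Separable bases fail already on three servers at load $1/4$. The bounds hold for all weights and temperatures and use no complexity assumption.

## I. Introduction

### A. Motivation

Wu, Yu, Zhang and Jin [1] route jobs using a weighted sum of basis functions, each depending on one queue. They train the weights by SARSA, without knowing the service rates. Their theorem concerns stability and weight convergence. The quality of the learned policy is supported by a three-server simulation, with a 2% gap to a neural network, and the approximation error is left for future work.

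A convergent training scheme cannot outperform the best weight vector. This leads to two questions:

1. Does a separable approximation always contain a policy within a bounded factor of the optimum?
2. If not, how much richer must the basis be?

### B. Related Work

Two heterogeneous queues are optimally controlled by a switching curve [2]. For more queues, a shorter and faster queue is preferred to a longer and slower one [3]. Index policies, which are the greedy policies of separable approximations, are standard heuristics under general delay costs [4]. We know of no earlier lower bound on the basis needed for approximately optimal routing.

In reinforcement learning, the classical error bound is relative to the best function in the span of the basis [5], so it does not address our questions. Ayesta et al. [6] show that local algorithms such as tabular Q-learning can destabilize queues. That obstruction lies in the training, while ours lies in the policy class. Computational hardness is known for closed queueing networks [7]. Value functions of general factored Markov decision processes (MDPs) lack small representations under complexity assumptions [8].

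Our tools come from the theory of perceptrons [9]. We use Sherstov's degree bound for intersections of two halfspaces [10] and Forster's normalization [11]. Razborov and Sherstov [12] combined the latter with polynomial approximation. Bun and Juvekar [13] recently showed that intersections of two halfspaces on $\{0,1\}^n$ need $2^{\Omega(\sqrt n)}$ features. In our construction, that would give only the exponent $\sqrt N$, so we prove a separate bound.

### C. Methodology and Contribution

We let one queue absorb the overflow of the others. A routing error that recurs at many lengths of this queue changes its tail exponent, and therefore multiplies the cost by an arbitrarily large factor. We then identify the correct action on a family of states and show that it is hard to represent.

The contributions are:

1. A $2^{\Omega(N/\log N)}$ lower bound on the size of any basis that does not depend on the service rates.
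2. A tight $\Omega(N)$ lower bound on the number of queues that some basis function must involve.
3. An unbounded gap for separable bases at the rates simulated in [1].

Section II gives the model. Section III proves the first two results, Section IV proves the third, and Section V concludes.

## II. Modeling and Formulation

### A. System modeling

Jobs arrive in a Poisson stream of rate $\lambda$. Each is sent on arrival to one of the servers $0,\dots,N-1$. Server $j$ has exponential service rate $\mu_j>0$, an infinite buffer, and $x_j$ jobs. The system starts empty, and $x[k]$ is its state at the $k$-th transition time $t_k$.

The load is $\lambda/\sum_j\mu_j$. The total transition rate lies between $\lambda$ and $\Gamma=\lambda+\sum_j\mu_j$. We write $e_j$ for unit vectors, $|x|=\sum_jx_j$, and $v_A=\sum_{j\in A}v_j$ for any vector $v$.

### B. MDP formulation

For a separable holding cost $C$, define

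$$
J_\gamma(\pi)=(1-\gamma)\,\mathsf E\sum_{k\ge0}\gamma^kC(x[k+1])(t_{k+1}-t_k),\qquad
J_1(\pi)=\liminf_{t\to\infty}\frac1t\int_0^t\mathsf E\,C(x(t'))\,dt'. \tag{1}
$$

For $\gamma<1$ this is the criterion of [1], normalized. Let $J_\gamma^*$ be the infimum over stationary policies. We use the costs

$$
C(x)=(x_0-H)^++\sum_{j\ge1}(x_j-B_j)^+ , \tag{2}
$$

where the thresholds $H$ and $B_j$ are positive integers.

### C. Linear approximation

A *basis* of size $d$ is any map $\phi$ from state–action pairs to $\mathbb R^d$. A weight $w$ and a temperature $\iota>0$ give

$$
\hat Q(x,a)=w^T\phi(x,a),\qquad \pi_w(a|x)\propto\exp(-\hat Q(x,a)/\iota). \tag{3}
$$

For $\iota=0$, the policy is uniform over the minimizers of $\hat Q(x,\cdot)$. In every case, an action with probability above $1/2$ is the unique minimizer.

The basis has *order* $r$ if each component depends on the action and on at most $r$ queue lengths. The approximation is *separable* if $\hat Q(x,a)=\sum_jV_j(x_j+\mathbb I_{\{j=a\}})$ for some functions $V_j$. All approximations in [1] are separable.

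## III. Lower Bounds on the Basis

There is an absolute constant $c>0$ such that the following statements hold for all large $N$, with costs (2).

**Theorem 1 (Size).** *There exist $\lambda$, thresholds $B_j$, a finite set $\mathcal M$ of service-rate vectors with load at most $1-1/(401N)$, and constants $\delta>0$, $\gamma_0<1$, $H_0$ with this property. For every $H\ge H_0$ and every basis of size $d\le2^{cN/\log N}$, some $\mu\in\mathcal M$ satisfies*

$$
J_\gamma(\pi_w)\ge e^{\delta H}J^*_\gamma\qquad\text{for all } w,\ \iota\ge0,\ \gamma\in[\gamma_0,1]. \tag{4}
$$

The basis may depend on $\lambda$, on the costs and on $\mathcal M$.

**Theorem 2 (Order).** *There exist a single system with load at most $1-1/(401N)$, thresholds $B_j$, and constants $\delta>0$, $\gamma_0<1$, $H_0$ such that (4) holds for every $H\ge H_0$ and every basis of order at most $cN$, of any size.*

Order $N$ allows every function, so Theorem 2 is tight up to $c$.

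**Corollary 1 (Learning).** *For $\gamma=1$ and fixed $\iota>0$, both theorems also hold for any online algorithm whose weights satisfy $w[k+1]-w[k]\to0$ in probability.*

The proof has four steps: i) a finite eigenproblem defines the correct actions (Lemma 1); ii) repeated errors are expensive (Lemma 2); iii) the correct action solves a minimization over sets of servers (Lemma 3); and iv) this minimization encodes a sign pattern that no small basis represents (Lemma 4).

### A. Correct Actions

Write $x=(x_0,z)$ and call $x_0$ the *level*. Let $Z=\prod_{j\ge1}\{0,\dots,B_j\}$, with largest element $\bar z$. An action $a$ is *admissible* at $z\in Z$ if $a=0$ or $z_a<B_a$. We put $z+e_0=z$.

Fix $\sigma>1$, and set $\nu_j=\mu_j/(\lambda\sigma^2)$ and $\nu_+=\sum_{j\ge1}\nu_j$. For positive $f$ on $Z$, let

$$
Mf(z)=\min_{a\text{ admissible}}f(z+e_a),\qquad
R_jf(z)=\begin{cases}f(z-e_j),&z_j>0,\\ \sigma f(z),&z_j=0.\end{cases}
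$$

The operator $\mathcal T=M+\sum_{j\ge1}\nu_jR_j$ is monotone and positively homogeneous. The next lemma is a strict, multiplicative version of the argument of Hordijk and Koole [3].

**Lemma 1.** *There is an $f$ with $f(\bar z)=1$ and $\mathcal Tf=\kappa f$ such that:*

*(i) $f(z+e_j)<f(z)<\sigma f(z+e_j)$ for $j\ge1$ and $z_j<B_j$.*

*(ii) $f(z+e_1)<f(z+e_i)$ if $i\ge2$, $\nu_1>\nu_i$, $B_1=B_i$ and $z_1\le z_i<B_i$.*

*(iii) With $\Delta_j(z)=f(z)-f(z+e_j)$, we have $\kappa\Delta_j(z)\ge\nu_j\Delta_j(z-e_j)$ if $0<z_j<B_j$, and $\kappa\Delta_j(z)\ge\nu_j(\sigma-1)$ if $z_j=0$.*

*Proof:* For $i$ as in (ii), let $z^i$ be $z$ with coordinates $1$ and $i$ exchanged. Consider the convex cone of positive functions that satisfy the non-strict forms of (i) and (ii), together with

(S) $\ f(z^i)\le f(z)$ whenever $z_1\le z_i$.

We show that $\mathcal T$ preserves this cone. The case $z_1=z_i$ of (ii) is an instance of (S), so it suffices to check (ii) and (S) for $z_1<z_i$.

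For $M$, take a minimizing action $a$ on the larger side of the inequality. On the smaller side, use:

- for the first inequality in (i), the action $a$, or $0$ if $a=j$;
- for the second inequality in (i), the action $a$;
- for (ii), the action $a$, or $i$ if $a=1$;
- for (S), the image of $a$ under the exchange.

Each $R_kf$ satisfies (i). This is immediate unless $k=j$ and $z_j=0$, where it reads $f(z)\le\sigma f(z)\le\sigma f(z)$. Each $R_kf$ satisfies (ii) for $z_1<z_i$. This is immediate unless $k=1$ and $z_1=0$, where it reads $f(z)\le\sigma f(z+e_i)$.

For (S), only $R_1$ and $R_i$ need attention. If $z_1<z_i$, then

$$
R_1f(z^i)\le R_if(z),\qquad R_if(z^i)\le R_1f(z),\qquad R_if(z)\le R_1f(z). \tag{5}
$$

The first two follow from (S). The third is (ii) at $z-e_1-e_i$ if $z_1>0$, and (i) otherwise. Since $\nu_1>\nu_i$, the function $\nu_1R_1f+\nu_iR_if$ satisfies (S).

The section $f(\bar z)=1$ of the cone is compact and contains $f\equiv1$. Brouwer's theorem, applied to $f\mapsto\mathcal Tf/\mathcal Tf(\bar z)$, gives an eigenfunction $f\ge1$.

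For the remaining claims, subtract the eigenequations at the two states being compared and drop nonnegative terms. Keeping $R_j$ gives (iii), and hence the first inequality in (i). Keeping $M$ gives

$$
\kappa[\sigma f(z+e_j)-f(z)]\ge\sigma Mf(z+e_j)-Mf(z).
$$

The right side is $\sigma-1$ if $z+e_j=\bar z$. Otherwise it is at least $\sigma f(z+e_a+e_j)-f(z+e_a)$ for some $a\neq0$. Downward induction completes (i).

Keeping $R_1$ and inducting on $z_1$ gives (ii) for $z_1<z_i$. The third inequality in (5) is then strict. So (S) is strict for $z_1<z_i$, which gives (ii) for $z_1=z_i$. $\square$

Fix such an $f$. An action is *correct* at $z$ if it attains $Mf(z)$. By (i), action $0$ is correct only at $\bar z$. The eigenequation at $\bar z$ gives

$$
\kappa=1+\nu_++\Lambda,\qquad\Lambda=\sum_{j\ge1}\nu_j\big(f(\bar z-e_j)-1\big)\ge0 .
$$

### B. Amplification of Routing Errors

Let $\mathcal L_a$ be the generator under an admissible action $a$. For any positive $g$ on $Z$, substitution gives

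$$
\mathcal L_a\big(\sigma^{|x|}g(z)\big)=\lambda\sigma^{|x|+1}\Big[g(z+e_a)+\sum_{j\ge1}\nu_jR_jg(z)-\kappa^\circ g(z)+(\sigma-1)\nu_0g(z)\mathbb I_{\{x_0=0\}}\Big], \tag{6}
$$

where $\kappa^\circ=1/\sigma+\sigma\nu_++(\sigma-1)\nu_0$. Call $\sigma$ *critical* if $\kappa=\kappa^\circ$.

A state $(\ell,z)$ with $z\in Z$ is *faulty* for a stationary policy if the correct actions there have total probability at most $1/2$. A level is faulty if it contains a faulty state.

**Lemma 2.** *Let $\sigma$ be critical. There are $\delta\in(0,\frac14\log\sigma]$, $\gamma_0<1$ and $H_0$ such that, for $H\ge H_0$ and $\gamma\in[\gamma_0,1]$:*

*(i) If at least half of the levels $0,\dots,H$ are faulty for $\pi$, then $J_\gamma(\pi)\ge\sigma^{-H}e^{3\delta H}$.*

*(ii) If $\pi$ uses only admissible actions, and only correct ones at levels above $\ell_0=\delta H/(2\log\sigma)$, then $J_\gamma(\pi)\le\sigma^{-H}e^{\delta H}$.*

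*Proof:* The constants $c_i>0$ and those in $O(\cdot)$ do not depend on $H$, $\pi$ or $\gamma$. Let $F(x)=\sigma^{|x|}f(z)$, and let $P$ be the kernel of $x[k]$.

Give each transition the weight $\omega=F(x')/F(x)$, except that an inadmissibly routed arrival has weight $2\sigma$. By Lemma 1(i), $\omega\in[1/\sigma,2\sigma]$, and every arrival has $\omega\ge1+c_1$. Put $\bar\omega(x)=\sum_{x'}P(x,x')\omega(x,x')$. By (6), $\bar\omega\ge1$ everywhere and $\bar\omega\ge1+c_2$ at faulty states. Also $\bar\omega=1$ where $x_0>0$ and only correct actions are used.

(i) Let $\tau$ be the first $k$ with $x[k]\notin\mathcal B=\{0,\dots,H\}\times Z$. Start anywhere in $\mathcal B$ and run the tilted kernel $\tilde P=P\omega/\bar\omega\ge P/(2\sigma^2)$. Let $\mathcal V$ be the set of levels visited before $\tau$. Let $Y_k$ be the sum of $\log\omega$ over the first $k$ transitions.

This sum telescopes, so $Y_k\le|\mathcal V|\log\sigma+O(1)$ for $k\le\tau$. Its drift is

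$$
\frac1{\bar\omega}\sum P\,\omega\log\omega\ \ge\ \frac1{\bar\omega}\sum P\,(\omega\log\omega-\omega+1)\ \ge\ c_3,
$$

because arrivals have probability at least $\lambda/\Gamma$. Hence $\tilde{\mathsf E}\tau=O(H)$.

From any state on a faulty level, correctly routed arrivals lead to a faulty state or to $\bar z$. From $\bar z$, departures lead to a faulty state. This takes at most $2\sum_jB_j$ transitions, stays on the level, and has $\tilde P$-probability bounded below. So, for some $c_4\le\log\sigma$,

$$
\tilde{\mathsf E}\sum_{k<\tau}\log\bar\omega(x[k])\ge c_4\sum_{\ell\text{ faulty}}\tilde{\mathsf P}(\ell\in\mathcal V).
$$

The likelihood ratio of $P$ to $\tilde P$ up to $\tau$ is $e^{-Y_\tau}\prod_{k<\tau}\bar\omega(x[k])$. By Jensen's inequality,

$$
\log\mathsf E_x\gamma_0^{2\tau}\ge-O(H)\log\frac1{\gamma_0}-O(1)+\sum_{\ell=0}^H\tilde{\mathsf P}(\ell\in\mathcal V)\big(c_4\mathbb I_{\{\ell\text{ faulty}\}}-\log\sigma\big).
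$$

Each bracket is nonpositive, so we may replace the probabilities by $1$. Take $\delta=c_4/16$, $\gamma_0$ near $1$ and $H$ large. Then

$$
\mathsf E_x\gamma_0^{2\tau}\ge p_H:=\sigma^{-H}e^{4\delta H}. \tag{7}
$$

This also holds outside $\mathcal B$, where $\tau=0$.

For the system started empty, put $o_k=\mathsf P(x[k]\notin\mathcal B)$. The Markov property gives

$$
\sum_{i\ge0}\gamma_0^{2i}o_{k+i}\ge p_H\quad\text{for all }k. \tag{8}
$$

Outside $\mathcal B$ we have $C\ge1$, and mean holding times are at least $1/\Gamma$. Summing (8) against $(1-\gamma)\gamma^k$ gives $J_\gamma\ge(1-\gamma_0)p_H/\Gamma$ for $\gamma_0\le\gamma<1$.

Averaging (8) gives $\liminf_K K^{-1}\sum_{k<K}o_k\ge(1-\gamma_0^2)p_H$. For $K=\lfloor\lambda t/2\rfloor$ we have $\mathsf E(t_K-t)^+\to0$. Thus $J_1\ge\lambda(1-\gamma_0^2)p_H/(2\Gamma)$. For large $H$, the spare factor $e^{\delta H}$ absorbs the constants.

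(ii) Fix $\beta\in(0,1)$ with $\sigma^{1-\beta}<e^{\delta/2}$. We have $\omega^\beta\le1+\beta(\omega-1)$, with a uniform gap for arrivals. Hence $PF^\beta\le(1-c_5)F^\beta$ above level $\ell_0$, and

$$
PF^\beta\le(1-c_5)F^\beta+O(\sigma^{\ell_0})
$$

at all levels. So $\mathsf EF^\beta=O(e^{\delta H/2})$ at every transition, and likewise at every time $t$. The state $z$ never leaves $Z$, so the mean cost is $\mathsf E(x_0-H)^+=O(\sigma^{-\beta H}e^{\delta H/2})$. $\square$

### C. A Subset Rule for the Correct Action

Let $m=N-2$ and $\sigma=1+1/(400N)$. Fix positive $\nu_1,\dots,\nu_m$ with sum $\rho$, and positive $\zeta_1,\dots,\zeta_m$. Assume

$$
\nu_1\ge\tfrac13,\qquad\sigma^2\rho<1,\qquad \nu_j<\nu_1\ \text{ and }\ \zeta_1<\zeta_j\le64\quad(2\le j\le m).
$$

Define

$$
I=\min_{1\in A\subseteq\{1,\dots,m\}}\zeta_A\log(1/\nu_A).
$$

For an integer $L$, set $B_1=\dots=B_m=256L$. Add a slow server with $B_{m+1}=1$ and $\nu_{m+1}=\eta=e^{-L}$. The *test state* is $z^*=(\lfloor L\zeta_1\rfloor,\dots,\lfloor L\zeta_m\rfloor,0)$.

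**Lemma 3.** *For all large $L$, the only correct action at $z^*$ is $m+1$ if $I>1$, and is $1$ if $1/2<I<1$.*

Informally, leaving the slow server idle costs $e^{-L}$, while the risk that some other server runs dry costs $e^{-IL}$. The upper bound below smooths a weighted-minimum Lyapunov function, of the kind used for overflow exponents in [14].

*Proof:* Constants do not depend on $L$.

*Step 1: a drift inequality.* Fix $b\in(1/2,I)$. Let $p\in\mathbb R^m_{\ge0}$ satisfy $p\cdot\zeta=b$, and put $\bar p=\max_jp_j$ and $v=p/\bar p\in[0,1]^m$.

Order the servers by decreasing $\nu_j/\zeta_j$, so that server 1 is first. For each initial segment $A$, the point $(\zeta_A,\nu_A)$ lies on or below the curve $t\mapsto e^{-I/t}$. This curve is concave for $t\ge I/2$, and $I/2\le\zeta_1\le v\cdot\zeta$. By the greedy solution of the fractional knapsack problem, $(v\cdot\zeta,v\cdot\nu)$ lies on or below the polygon through those points. Therefore $v\cdot\nu\le e^{-I\bar p/b}<e^{-\bar p}$. Convexity of the exponential gives

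$$
e^{-\bar p}-1+\sum_{j\le m}\nu_j(e^{p_j}-1)\le(e^{\bar p}-1)(v\cdot\nu-e^{-\bar p})<0 .
$$

By compactness, the left side is bounded away from zero.

On $\mathbb R^m$ define

$$
G(z)=\Big(\sum_{j\le m}e^{-\alpha z_j/\zeta_j}\Big)^{b/\alpha},\qquad
p_j(z)=-\partial_j\log G(z)=\frac b{\zeta_j}\cdot\frac{e^{-\alpha z_j/\zeta_j}}{\sum_ie^{-\alpha z_i/\zeta_i}} .
$$

Then $p(z)\cdot\zeta=b$, and $\log G$ is convex with second derivatives $O(\alpha)$. Let $a(z)$ maximize $p_j(z)$. For a small fixed $\alpha>0$, there is $c_6>0$ with

$$
G(z+e_{a(z)})-G(z)+\sum_{j\le m}\nu_j\big(G(z-e_j)-G(z)\big)\le-c_6G(z). \tag{9}
$$

We need two boundary facts for $z\in Z$.

- If $z_j=0$ with $j\le m$, then $G(z)\ge1$ and $p_j(z)\ge1/(128m)\ge3(\sigma-1)$. Hence $G(z-e_j)-G(z)\ge3(\sigma-1)G(z)$.
- The term indexed by $a(z)$ is at least a fraction $\zeta_1/\sum_j\zeta_j$ of the sum defining $G$. So if $z_{a(z)}=256L$, then $G=O(\eta^2)$ at $z$ and its neighbors.

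*Step 2: an upper bound on $f$.* Let $D(z)=|\bar z-z|=O(L)$. Put $\varepsilon(z)=L\eta$ if $z_{m+1}=0$, and $\varepsilon(z)=L^3\eta^2$ otherwise. We claim that

$$
f\le\bar f:=1+G+\varepsilon D. \tag{10}
$$

For large $L$ we have $\varepsilon D\le1$. Using the first boundary fact when $z_j=0$,

$$
R_j\bar f-\bar f\le G(z-e_j)-G(z)+\varepsilon\quad(j\le m),\qquad
\eta(R_{m+1}\bar f-\bar f)\le\eta G+O(\varepsilon/L).
$$

Let $z\ne\bar z$. Use action $a(z)$ if it is admissible, and any admissible nonzero action otherwise. Either choice lowers $\varepsilon D$ by at least $\varepsilon$. By (9) in the first case, and the second boundary fact in the other,

$$
\mathcal T\bar f(z)-(1+\nu_+)\bar f(z)\le-\varepsilon\big(1-\rho-O(1/L)\big)<0 .
$$

If $f/\bar f$ were maximal at such a $z$, monotonicity of $\mathcal T$ would give $\kappa<1+\nu_+$. So the maximum is at $\bar z$, which proves (10). In particular, $\Lambda=O(L^3\eta^2)$ and $\kappa\le3$.

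*Step 3: the case $I>1$.* Choose $b>1$. By (10), $f(z^*+e_{m+1})=1+o(\eta)$. Every other action $a$ leaves the slow server empty, so Lemma 1(iii) gives $f(z^*+e_a)\ge1+(\sigma-1)\eta/3$. This settles the case. From now on, $I<1$.

*Step 4: $\Delta_{m+1}(z^*)$ is small.* For $z_{m+1}=0$, write $z^+=z+e_{m+1}$. Let $\chi>0$ be the least number such that $f(z)\le(1+\chi D(z))f(z^+)$ for all such $z$. Take a $z$ with equality. If $z^+=\bar z$, then (10) gives $\chi=O(L\eta)$.

Otherwise let $a\in\{1,\dots,m\}$ be correct at $z^+$. With $D=D(z)$,

$$
\begin{aligned}
\kappa f(z^+)&=f(z^++e_a)+\sum_{j\le m}\nu_jR_jf(z^+)+\eta f(z),\\
\kappa f(z)&\le(1+\chi D-\chi)f(z^++e_a)+(1+\chi D+\chi)\sum_{j\le m}\nu_jR_jf(z^+)+\eta\sigma f(z).
\end{aligned}
$$

Subtract $1+\chi D$ times the first line from the second, and apply Lemma 1(i). The result is $\chi(1/\sigma-\sigma\rho)\le\eta\sigma(\sigma-1)$. In both cases $\chi=O(L\eta)$. Since $f(z^*)=O(1)$ by (10), we get $\Delta_{m+1}(z^*)=O(L^2\eta)$.

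*Step 5: $\Delta_1(z^*)$ is large.* Let $A$ attain $I$. Put $f_t=\min\{f(z):z_A=t\}$ and $f_{-1}=\sigma f_0$. Lemma 1(i) gives $f_{t+1}\le f_t\le\sigma f_{t+1}$. For $0\le t<\bar z_A$, the eigenequation at a minimizer yields

$$
f_t-f_{t+1}\ge\nu_A(f_{t-1}-f_t)-\Lambda f_0 .
$$

Iterating, and using $f\ge1$, gives

$$
f(z)-1\ge(\sigma-1)\nu_A^{z_A+1}-\frac\Lambda{1-\nu_A}\qquad(z_A<\bar z_A). \tag{11}
$$

Let $\beta=\min(\zeta_1,1-I)/4$ and $k=\lceil\beta L\rceil$. Choose $b>I-\beta\log(1/\nu_A)$. Applying (11) at $z^*-ke_1$ and (10) at $z^*$ gives

$$
f(z^*-ke_1)-f(z^*)\ge ke^{-IL}
$$

for large $L$. So $\Delta_1(z^*-ie_1)\ge e^{-IL}$ for some $1\le i\le k$. Since $\nu_1/\kappa\ge e^{-3}$, Lemma 1(iii) gives $\Delta_1(z^*)\ge e^{-IL-3k}$.

As $I+3\beta<1$, this exceeds $\Delta_{m+1}(z^*)$. Lemma 1(i) and (ii) exclude the other actions. $\square$

### D. A Sign Pattern of High Dimension

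Let $n$ be large, and let $h_0$ be a cubic polynomial with $|h_0|\le1$ on $\{0,\dots,n\}$. By Hoeffding's inequality, a random choice gives a set $\Theta\subset\{\pm n^{-1/2}\}^n$ of size $e^{\Omega(n)}$ whose distinct members satisfy $|\theta\cdot\theta'|\le1/16$.

Consider the matrix with rows $(u,v)\in\{0,1\}^n\times\mathbb R^n$, columns $(y,\theta)\in\mathcal Y=\{0,1\}^n\times\Theta$, and entries

$$
\operatorname{sign}\big(\theta\cdot v-h_0(u\cdot y)-n^{-4}(-1)^{u\cdot y}\big). \tag{12}
$$

Discard the null set of rows that have a zero entry. Only finitely many distinct rows remain. Let $\mathcal X$ contain one representative of each.

**Lemma 4.** *Let $\mathcal Y'$ contain at least half of $\mathcal Y$. Suppose vectors $\mathbf a(u,v),\mathbf b(y,\theta)\in\mathbb R^d$ have inner products with the signs (12) on $\mathcal X\times\mathcal Y'$. Then $d\ge2^{\Omega(n/\log n)}$.*

*Proof:* Forster's theorem [11] concerns a finite set of at least $d$ vectors in $\mathbb R^d$, any $d$ of which are independent. It states that an invertible linear map, followed by scaling to unit length, makes the average of $\mathbf b\mathbf b^T$ equal to $1/d$ times the identity.

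We may assume $d\le|\mathcal Y'|$. Perturb the $\mathbf b$'s without changing any sign and apply the theorem. Apply the inverse transpose to the $\mathbf a$'s and normalize them. Extend $\mathbf a$ to all rows through their representatives, and set $\mathbf b=0$ off $\mathcal Y'$.

Take $u,y,\theta$ uniform and $v$ standard Gaussian, all independent. Then $W=\mathbf a\cdot\mathbf b$ satisfies $|W|\le1$ and $\mathsf E|W|\ge\mathsf EW^2\ge1/(2d)$. The variable $g=\theta\cdot v$ is standard normal. Define

$$
P_s(g)=\mathsf E\big[W\,\mathbb I_{\{u\cdot y=s\}}\mid g\big],\qquad s=0,\dots,n .
$$

Where $W\neq0$, its sign is determined by $u\cdot y$ and $g$. Hence $\sum_s\mathsf E|P_s(g)|=\mathsf E|W|$. We show that this sum is small.

*Step 1: truncation.* Let $\psi_k$ be the orthonormal Hermite polynomials for the standard normal law. They satisfy

$$
\psi_k'=\sqrt k\,\psi_{k-1},\qquad
\mathsf E_v\,\psi_k(\theta\cdot v)\psi_l(\theta'\cdot v)=\mathbb I_{\{k=l\}}(\theta\cdot\theta')^k,\qquad|\psi_k(t)|\le e^{t^2/4},
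$$

the last by [15]. Write $P_s=\sum_k\alpha_{s,k}\psi_k$. Let $\psi$ have unit norm and lie in the closed span of $\psi_k,\psi_{k+1},\dots$. For fixed $u,y$,

$$
\big|\mathsf E_{v,\theta}W\psi(g)\big|^2\le\mathsf E_v\big\|\mathsf E_\theta\,\mathbf b\,\psi(\theta\cdot v)\big\|^2\le16^{-k}+1/|\Theta| .
$$

Take $K=\lceil\epsilon n\rceil$, with $\epsilon$ a small absolute constant, so that $16^K\le|\Theta|$. By duality,

$$
\Big(\sum_{i\ge k}\alpha_{s,i}^2\Big)^{1/2}\le2\cdot4^{-k}\qquad(k\le K). \tag{13}
$$

Let $\bar P_s=\sum_{k<K}\alpha_{s,k}\psi_k$.

*Step 2: smallness on a short interval.* For $|t|<n^{-4}$, put $Q_k(s)=\psi_k(h_0(s)+t)$. Then

$$
\sum_s(-1)^s\bar P_s(h_0(s)+t)=\sum_{k<K}\mathsf E\big[W(-1)^{u\cdot y}Q_k(u\cdot y)\psi_k(g)\big].
$$

Each $Q_k$ has degree at most $3K$ and is bounded by $3$ on $\{0,\dots,n\}$. By Newton's formula, $Q_k(u\cdot y)$ is a combination of the monomials $\prod_{i\in S}u_iy_i$ with $|S|\le3K$. Its coefficients are at most $3\cdot8^K$ in absolute value.

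Each monomial can be absorbed into $\mathbf a$ and $\mathbf b$. The matrix $(-1)^{u\cdot y}$ has spectral norm $2^{n/2}$, so each resulting expectation is at most $2^{-n/2}$ in absolute value. For small $\epsilon$, the displayed sum is therefore bounded by

$$
3K\,8^K\,2^{-n/2}\sum_{i\le3K}\binom ni\le2^{-n/4}.
$$

Let $U_s=h_0(s)+(-n^{-4},n^{-4})$. By (12), $(-1)^sP_s\le0$ almost everywhere on $U_s$. Integrate over $t$, and use (13) to pass between $P_s$ and $\bar P_s$; the Gaussian density is bounded below on $[-2,2]$. For an absolute $c_7>0$ and every $s$, we obtain

$$
\int_{U_s}|\bar P_s|\le e^{-c_7n}.
$$

*Step 3: extrapolation.* Let $D=\lfloor c_7n/(20\log n)\rfloor$ and $R=\sqrt D/10$. Cut $U_s$ into $2D$ equal pieces. In every second piece, choose a node where $|\bar P_s|\le Dn^4e^{-c_7n}$.

These $D$ nodes are at least $1/(Dn^4)$ apart. By Lagrange's formula, the interpolant through them is bounded on $[-R,R]$ by $n^{7D}e^{-c_7n}\le e^{-c_7n/2}$. By (13), the interpolation error there is at most

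$$
\frac{(2R)^D}{D!}\max_{[-R,R]}\big|\bar P_s^{(D)}\big|
\le\frac{(2R)^D}{\sqrt{D!}}\,e^{R^2/4}\sum_k2\cdot4^{-k}\binom kD^{1/2}\le4e^{-D/2}.
$$

Finally, $\sum_s|P_s|\le1$ and $\mathsf P(|g|>R)\le2e^{-D/200}$. Thus

$$
\frac1{2d}\le2e^{-D/200}+(n+1)\big(2\cdot4^{-K}+e^{-c_7n/2}+4e^{-D/2}\big)=e^{-\Omega(n/\log n)}.\qquad\square
$$

### E. Proof of Theorems 1 and 2

*A configuration with many ties.* Let $n=\lfloor N/20\rfloor$ and $q=m-n$. In this subsection, call $\nu_j$ the *rate* and $\zeta_j$ the *stock* of server $j$. Put $\rho_0=0$ and $\rho_j=e^{-1/(2j-1)}$.

Of the servers $1,\dots,m$, exactly $q$ occupy *positions* $1,\dots,q$, with server 1 in position 1. Given $\beta,\xi\in\mathbb R^q$ and a small $\epsilon>0$, position $j$ has

$$
\text{rate }\ \rho_j-\rho_{j-1}+\epsilon\beta_j,\qquad\text{stock }\ 2-\mathbb I_{\{j=1\}}+\epsilon\xi_j .
$$

The other $n$ servers are *spares*, with stock $64$ and rate at most $3/q^2$.

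At $\epsilon=0$, the rates of the positions strictly decrease. This follows from $e^{-1}>e^{-1/3}-e^{-1}$ and the strict concavity of $e^{-1/t}$ for $t\ge1$. The rates of positions $j>q/2$ are below $3/q^2$. Also $1-\rho_q\ge1/(2q)$, and the spares have total rate at most $1/(6q)$. For small $\epsilon$, therefore, $\rho\le1-1/(4q)$ and the assumptions of Section III-C hold.

Let $\Psi(t)=1/\log(1/t)$, which is convex on $[e^{-2},1)$. The sign of $I-1$ is that of $\min_{A\ni1}(\zeta_A-\Psi(\nu_A))$. Since $\Psi'\le20q^2$ on $[1/3,\rho]$, removing a spare lowers $\zeta_A$ by $64$ and $\Psi(\nu_A)$ by at most $60$. So a minimizer $A$ contains no spare.

By convexity, the set $\{1\}\cup\{j\le q:\zeta_j<\Psi'(\nu_A)\nu_j\}$ is also a minimizer. It is an initial segment of the positions. At $\epsilon=0$, every initial segment has value $0$. So, as $\epsilon\to0$, we have $I\to1$, and $I-1$ has the sign of

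$$
\min_{j\le q}\ \sum_{i\le j}\big(\xi_i-\Psi'(\rho_j)\beta_i\big) \tag{14}
$$

whenever (14) is nonzero.

For finitely many configurations, one $\epsilon$ and then one $L$ serve for all. By Lemma 3, the only correct action at the test state is $m+1$ if (14) is positive, and $1$ if it is negative.

To obtain actual systems, note that $f$ does not depend on $\nu_0$. Set

$$
\nu_0=\frac1\sigma-\nu_++\frac\Lambda{\sigma-1},\qquad\lambda=\frac1\sigma,\qquad\mu_j=\sigma\nu_j .
$$

For large $L$ we have $\nu_0>0$. This choice makes $\sigma$ critical and gives $\sum_j\mu_j\ge1$. The load is at most $1/\sigma\le1-1/(401N)$. By Lemma 2, (4) follows once at least half of the levels are faulty for every $\pi_w$.

*Proof of Theorem 1:* We encode (12) so that the rates depend only on the column $(y,\theta)$ and the stocks only on the row $(u,v)\in\mathcal X$. Let $\Xi$ be a large constant and set $\xi_1=\Xi$. Unspecified entries of $\xi$ and $\beta$ are zero. Divide the last $4n+2$ positions into five consecutive blocks, of lengths $n,n,n+1,1,n$.

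- *Blocks 1 and 5.* For each $i\le n$, take two servers with stocks $2\pm\epsilon n^{7/2}v_i$. The one with the sign of $\theta_i$ receives the rate of the $i$-th position in block 1. The other receives that of the $i$-th position in block 5. The entries of $\xi$ in block 1 then sum to $n^4\,\theta\cdot v$.
- *Block 2.* For its $i$-th position $j$, take two servers with rates $\rho_j-\rho_{j-1}$ and $\rho_j-\rho_{j-1}+\epsilon y_i$. If $u_i=0$, give the first stock $2$ and make the second a spare. If $u_i=1$, do the reverse. The entries of $\beta$ in this block sum to $s=u\cdot y$.
- *Block 3.* Call its positions $j_0,\dots,j_n$, and put $k_t=2j_t-1$ and $h(t)=\sum_{i<t}(k_i+1)(k_i+2)+(-1)^t$. Choose constants $\xi_{j_t}$ so that $\sum_{i\le j_t}\xi_i=n^4\,\theta\cdot v+\Psi'(\rho_{j_t})\,t-h(t)$.
- *Block 4.* Set its entry of $\xi$ to $\Xi$.

For large $\Xi$, every term of (14) outside block 3 is positive. The term at $j_t$ equals

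$$
n^4\,\theta\cdot v-\big[h(t)+\Psi'(\rho_{j_t})(s-t)\big].
$$

Here $\Psi'(\rho_{j_t})=k_t^2e^{1/k_t}\in[k_t^2+k_t,\,k_t^2+k_t+1]$ and $k_{t+1}=k_t+2$. It follows that

$$
\Psi'(\rho_{j_t})\le h(t+1)-h(t)\le\Psi'(\rho_{j_{t+1}}).
$$

So the bracket is largest at $t=s$, and (14) has the sign of $n^4\,\theta\cdot v-h(s)$. This is (12), because $h(s)-(-1)^s$ is a cubic of size $O(n^3)$.

Let $\mathcal M$ consist of these systems, one for each column. For a level $\ell$, let $\mathcal Y_\ell$ be the set of columns for which some $w$ and $\iota$ leave $\ell$ non-faulty. Take that $w$ as $\mathbf b$. For each row, take $\mathbf a=\phi(x,1)-\phi(x,m+1)$ at $x=(\ell,z^*)$.

These vectors have the signs (12) on $\mathcal X\times\mathcal Y_\ell$. If $d\le2^{cN/\log N}$, Lemma 4 forces $|\mathcal Y_\ell|<|\mathcal Y|/2$. So some column lies in fewer than half of $\mathcal Y_0,\dots,\mathcal Y_H$, and its system satisfies (4). $\square$

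*Proof of Theorem 2:* Sherstov [10, Theorem 1] proved the following. For every $k$, there are affine functions $a_0+\sum a_iu_i$ and $b_0+\sum b_iu_i$, nonzero on $\{0,1\}^k$, such that every polynomial having the sign of their minimum on $\{0,1\}^k$ has degree $\Omega(k)$.

Take $k=\lfloor(q-4)/2\rfloor$, $\beta=0$, any fixed spares, and

$$
\xi=\big(\Xi,\ a_1u_1,\dots,a_ku_k,\ a_0-\Xi,\ \Xi,\ (b_1-a_1)u_1,\dots,(b_k-a_k)u_k,\ b_0-a_0-\Xi\big),
$$

padded with a zero if needed. The rates do not depend on $u$. For large $\Xi$, (14) has the sign of the minimum of the two affine functions.

Each queue length in the test state depends on at most one bit of $u$. For a basis of order $r$, the difference $\hat Q(x,1)-\hat Q(x,m+1)$ at $x=(\ell,z^*)$ is therefore a polynomial in $u$ of degree at most $r$. If $r\le cN$, it cannot have the required signs. Every level is then faulty. $\square$

*Proof of Corollary 1:* In the systems above, every fixed weight satisfies (7). Choose $k_0$ with $\gamma_0^{2k_0}\le p_H/4$. On the finite set $\mathcal B$, the policy (3) is Lipschitz in $w$.

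From transition $k$, couple the learning system with one whose weight is frozen at $w[k]$. With probability tending to $1$, they agree for $k_0$ transitions or until they leave $\mathcal B$. So (8) holds with $p_H/2$ for all large $k$, which suffices for the bound on $J_1$. $\square$

## IV. A Three-Server Example

Separable approximations fail without many servers or heavy traffic.

**Theorem 3.** *Let $N=3$, $\mu_1>\mu_2$ and $\mu_0<\lambda<\mu_0+\mu_2$. For every $R$, there is a cost of the form (2) plus $hx_1$, with $h>0$, under which every separable approximation, at every temperature, has $J_1\ge R\,J_1^*$.*

The system simulated in [1] qualifies. It has $\lambda=2$ and, after relabeling, $(\mu_0,\mu_1,\mu_2)=(0.5,5,2.5)$.

*Proof:* Take $B_1=B_2=B$ with $\lambda/B+(\lambda-\mu_2)^+<\mu_0$, and let

$$
U(x)=x_0+\frac{x_2(x_2+1)}{2B}.
$$

Consider policies that use admissible actions and choose server $0$ only when $x_2=B$. Under them, $U$ has jumps of size at most $1$. For $x_0>0$, its drift is at most $\lambda/B+(\lambda-\mu_2)^+-\mu_0<0$. So, for some $\epsilon,c_8>0$,

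$$
\mathcal L_ae^{\epsilon U}\le-c_8e^{\epsilon U}\qquad(x_0>0). \tag{15}
$$

*A critical $\sigma$ exists.* If $\mathcal Tg\le kg$ for a positive $g$, then $\kappa\le k$, as one sees at a maximizer of $f/g$. For $\sigma<\sigma'$ we have $\mathcal T_{\sigma'}\le\mathcal T_\sigma\le(\sigma'/\sigma)^2\mathcal T_{\sigma'}$, so $\kappa$ is continuous in $\sigma$.

At $\sigma=e^\epsilon$, apply (6) to $g=e^{\epsilon U}\sigma^{-|x|}$, which depends only on $z$. Then (15) gives $\kappa<\kappa^\circ$. As $\sigma\to\infty$, $\kappa^\circ\to0$ while $\kappa\ge1$. Hence some $\sigma$ is critical. Take $\delta$ and $\ell_0$ from Lemma 2, and set $h=\sigma^{-H}e^{3\delta H}\le1$.

*The optimum is $o(h)$ as $H\to\infty$.* At levels up to $\ell_0$, route to server $2$ if $x_2<B$ and to server $0$ otherwise. Above $\ell_0$, use correct actions. By (15), in steady state,

$$
\mu_1\mathsf P(x_1>0)\le\lambda\mathsf P(x_0>\ell_0)=O(e^{-\epsilon\ell_0}).
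$$

With Lemma 2(ii), this gives $J_1^*\le h\big(e^{-2\delta H}+O(e^{-\epsilon\ell_0})\big)$.

*Separable policies cost $\Omega(h)$.* At the states $(\ell,0,0)$, the difference $\hat Q(x,1)-\hat Q(x,2)$ does not depend on $\ell$. By Lemma 1, the only correct action there is $1$. If the difference is nonnegative, every level is faulty, and Lemma 2(i) gives $J_1\ge h$.

Otherwise $\pi(2|x)\le\pi(1|x)$ at all these states. We may assume positive recurrence, since $J_1=\infty$ without it. Flow balance in steady state gives

$$
\mu_2\mathsf P(x_2=1)\le\lambda\mathsf P(x_1>0)+\lambda\mathsf E\,\pi(1|x)=(\lambda+\mu_1)\mathsf P(x_1>0),
$$

and $\mu_2\mathsf P(x_2=k+1)\le\lambda\mathsf P(x_2=k)$. Therefore

$$
0<\lambda-\mu_0\le\mu_1\mathsf P(x_1>0)+\mu_2\mathsf P(x_2>0)=O\big(\mathsf P(x_1>0)+\mathsf P(x_2>B)\big)=O(J_1/h).
$$

The constants depend on neither $H$ nor the policy. Letting $H\to\infty$ completes the proof. $\square$

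## V. Conclusions

The small gap observed in [1] cannot be turned into a guarantee for general convex holding costs. Separable approximations can lose an arbitrary factor on three servers. On $N$ servers, any finite guarantee requires basis functions involving $\Omega(N)$ queues. If the basis does not depend on the service rates, it also requires $2^{\Omega(N/\log N)}$ functions.

These are worst-case results. Theorems 1 and 2 use large thresholds, one very slow server, and average cost or discount factors close to $1$. The results do not cover the mean system time, and they neither use nor address the convergence theorem of [1]. We have not determined whether the factor $\log N$ in Theorem 1 can be removed.
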